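\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\bH{\mathbf{H}}
\def\K{\mathcal{K}}
\def\HS{\mathrm{HS}}
\def\<{\langle}
\def\>{\rangle}

\title{The optimal redundancy of rotational time-frequency frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far the redundancy of discrete uniform covering frames can be lowered when each frame element may occupy, in frequency, a whole orbit of a finite group $H\leq O(d)$. Suppose that the spectra lie within distance $A$ of orbits and that the frame has spatial width $L$, measured by a Bessel bound for first moments. Suppose that $H$ fixes a non-zero alternating form of positive degree, as every rotation group does, and let $\kappa$ be the least such degree. We prove that for large $AL$, the least redundancy of a Parseval frame exceeds one by an amount comparable to $(AL)^{-\kappa}$. The lower bound assumes no lattice structure, and the matching construction includes the non-crystallographic groups. For nested planar rotation groups $H_m$ acting at radius $m$, a basis of this kind exists if and only if $|H_m|$ grows at least linearly, which is the rate used by Czaja and Li.
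\end{abstract}

{\bf 2020 Math subject classification:} 42C15, 42C40, 47B47

\section{Introduction}

A time-frequency representation has to be sampled before it can be stored or passed to a classifier, and its cost is then measured by its redundancy, the number of coefficients per unit volume of phase space. In a network of transforms this cost is paid again at every layer. One would like the redundancy to be close to one while the frame elements remain localized in position, frequency, and direction. The Balian--Low theorem and its relatives show that these demands conflict.

Czaja and Li built a scattering transform from \emph{uniform covering frames}, whose elements have spectra of bounded diameter \cite{CL1}. In \cite{CL2} they generated such frames with nested rotation groups, obtained invariant features by merging the frequency channels in each orbit of a finite group, and sampled the channels one at a time to get a discrete Parseval frame. Since the channels of an orbit are merged in the end, it is reasonable to let a single frame element occupy all of them. On the line, this freedom removes all redundancy: a Wilson basis \cite{DJJ} is orthonormal, and each of its elements occupies an orbit $\{\xi,-\xi\}$.

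This paper determines what the same freedom is worth for rotations. A fixed finite rotation group never removes the redundancy, but it can change the rate at which localization is traded for it. For Parseval frames of frequency width $A$ and spatial width $L$, with $AL$ large, we show that
\[
\text{least redundancy}-1\ \asymp\ (AL)^{-\kappa},
\]
where $\kappa$ is the least positive degree of an alternating form fixed by the group. The exponent is $1$ for channel-by-channel sampling as in \cite{CL2}, it is $2$ for every non-trivial finite rotation group of the plane, and it is $3$ for every non-cyclic finite rotation group of $\R^3$. The definitions are in Section \ref{section background}.

In Section \ref{section lower}, we prove the lower bound. We compute the trace of an antisymmetrized product of position and frequency operators in two ways. One computation sees the invariant form, and the other sees only the surplus of coefficients. The constant is explicit and does not depend on the order of the group.

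In Section \ref{section upper}, we construct frames that attain the bound. A rotation of order five or eight preserves no planar lattice, so the frames cannot be obtained by symmetrizing a Gabor system. We show instead that the obstructions to cancelling the aliasing depend additively on elements of $\Lambda^k\R^d$, where they can be averaged over the group. The two bounds are combined in Theorem \ref{thm main}, our main result. The same method gives Wilson-type orthonormal bases for all finite reflection groups without a fixed vector.

Section \ref{section nested} treats nested groups, rotationally invariant frames, and weaker localization assumptions. There we find that the planar groups of \cite{CL2} grow at the slowest rate for which a basis exists. In Section \ref{section relation}, we compare our results with earlier work and give the sources of our methods.

\section{Background}
\label{section background}

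We write $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx$. Let $B_T$ be the closed ball of radius $T$ about the origin of $\R^d$, and let $Q_R(y)=y+[-R,R)^d$. A countable family $\Psi=\{\psi_n\colon n\in I\}$ in $L^2(\R^d)$ is a frame with bounds $0<\alpha\leq\beta$ if
\[
\alpha\|f\|_{L^2}^2\leq\sum_{n\in I}|\<f,\psi_n\>|^2\leq\beta\|f\|_{L^2}^2
\quad\text{for all } f\in L^2(\R^d).
\]
It is Parseval if $\alpha=\beta=1$, and it has Bessel bound $\beta$ if the second inequality holds. Its analysis operator is $Vf=(\<f,\psi_n\>)_{n\in I}$. A frame is a Riesz basis exactly when $V$ maps onto $\ell^2(I)$.

\begin{definition}
\label{def frame}
Let $\bH$ be a nested sequence $H_1\leq H_2\leq\cdots$ of finite subgroups of $O(d)$. A frame $\Psi$ with bounds $\alpha,\beta$, together with centers $(x_n,\xi_n)\in\R^d\times\R^d$, is an \emph{$\bH$-covering frame with widths $(A,L)$} if the following hold.
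\begin{enumerate}[(a)]
\item \underline{Frequency localization}. If $m-1\leq|\xi_n|<m$, then $\supp(\widehat{\psi_n})$ lies within distance $A$ of the orbit $H_m\xi_n$.
\item \underline{Spatial localization}. For every multi-index $\gamma$, the family $\{(x-x_n)^\gamma\psi_n\}$ has a finite Bessel bound. For every unit vector $e$, the family $\{e\cdot(x-x_n)\psi_n\}$ has Bessel bound $\beta L^2$.
\end{enumerate}
If $H_m=H$ for all $m$, we call $\Psi$ an \emph{$H$-covering frame}. The \emph{redundancy} of $\Psi$ is
\[
\rho(\Psi)=\liminf_{T\to\infty}\frac{\#\{n\colon (x_n,\xi_n)\in B_T\times B_T\}}{|B_T|^2}.
\]
\end{definition}

The centers are arbitrary, and the elements need not be related to one another. Condition (b) controls the family collectively, so it is stronger than a variance bound for each element. Bounds on individual elements are considered in Proposition \ref{prop moments}.

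\begin{remark}
\label{rem painless}
Suppose that each $\widehat{f_p}$ is supported in a rectangle with side lengths $S_p$ and volume $|S_p|$. Expanding in Fourier series on these rectangles gives
\begin{equation}
\label{eq painless}
\sum_p\sum_{n\in\Z^d}\big|\big\<f,|S_p|^{-1/2}f_p(\cdot+n/S_p)\big\>\big|^2=\int_{\R^d}|\widehat f|^2\sum_p|\widehat{f_p}|^2 .
\end{equation}
This is the discretization in \cite[Section 5]{CL2}. The identity also applies to $x^\gamma f_p$. Hence a discrete uniform covering frame is a Parseval covering frame for the trivial group whenever each sum $\sum_p|\partial^\gamma\widehat{f_p}|^2$ is bounded, and one can take $(2\pi L)^2=\sup\sum_p|\nabla\widehat{f_p}|^2$. This includes the planar rotational frames of \cite{CL2} when their angular cutoffs are rescalings of one profile. We refer to the rotational construction only for $d=2$. For $d\geq3$, the groups defined there are infinite once their generators have order at least six, since no finite subgroup of $SO(3)$ has two axes of such an order.
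\end{remark}

\begin{definition}
For a finite group $H\leq O(d)$, let $\Pi_k=|H|^{-1}\sum_{h\in H}\Lambda^kh$ be the projection of $\Lambda^k\R^d$ onto its $H$-invariant elements. Let $\kappa(H)$ be the least $k\geq1$ with $\Pi_k\neq0$, and let $\kappa(H)=\infty$ if there is no such $k$.
\end{definition}

A rotation group fixes the volume form, so it has $\kappa\leq d$. We have $\kappa=1$ exactly when $H$ fixes a non-zero vector. Thus $\kappa=2$ for non-trivial planar rotation groups, and also for $\{\pm1\}$ in every dimension $d\geq2$. Since $\Lambda^2\R^3\cong\R^3$ under rotations, a subgroup of $SO(3)$ has $\kappa=1$ if it is cyclic and $\kappa=3$ otherwise.

If $H$ is generated by reflections and fixes no non-zero vector, then $\kappa=\infty$. Indeed, an invariant form is annihilated by contraction with the normal of each mirror, and these normals span $\R^d$. In the other direction, $\det(1+h)\geq0$ for orthogonal $h$, so
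\[
\sum_{k=0}^d\Tr\Pi_k=\frac1{|H|}\sum_{h\in H}\det(1+h)\geq\frac{2^d}{|H|}.
\]
Hence $\kappa(H)<\infty$ whenever $|H|<2^d$.

\section{A lower bound for the redundancy}
\label{section lower}

Throughout this section, $\Psi$ is an $\bH$-covering frame with bounds $\alpha,\beta$ and widths $(A,L)$. We count its centers in sets of the following form.

\begin{definition}
A \emph{cell} of size $R$ is a set $Q_R(y)\times HQ_R(\zeta)$, where $H=H_m$ for some $m>|\zeta|+3\sqrt dR+A$, and the cubes $hQ_{3R}(\zeta)$, $h\in H$, are pairwise disjoint. We write $N_0=|H|(2R)^{2d}$ for its volume and $N$ for the number of indices $n$ whose centers lie in it.
\end{definition}

Fix a sequence of cells with $R\to\infty$ and $N=O(N_0)$. The group $H$ may vary, and all asymptotic notation refers to this sequence. We set up the operators in three steps.

\begin{enumerate}
\item
We work on $L^2(\R^d)\oplus\ell^2(I)$, extending operators between the summands by zero. Let $g(X)$ be multiplication by $g(x)$ on $L^2(\R^d)$ and by $g(x_n)$ on $\ell^2(I)$. Let $g(D)$ be the Fourier multiplier with symbol $g$ on $L^2(\R^d)$ and multiplication by $g(\xi_n)$ on $\ell^2(I)$. On $\ell^2(I)$ these operators commute, whereas
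\begin{equation}
\label{eq ccr}
[X_j,g(D)]=\frac{i}{2\pi}(\partial_jg)(D)\quad\text{on } L^2(\R^d).
\end{equation}
Call a bounded operator $C$ \emph{smooth} if $C(t)=e^{2\pi it\cdot X}Ce^{-2\pi it\cdot X}$ is infinitely differentiable in norm. Smooth operators are closed under products, adjoints, and inverses. They preserve the common domain of all polynomials in $X$, and identities involving $X_j$ are understood on this domain. The commutator $[X_j,V]$ is the analysis operator of $\{-(x-x_n)_j\psi_n\}$, and similarly for iterated commutators. By Definition \ref{def frame}(b), $V$ is smooth and $\|[X_j,V]\|\leq\sqrt\beta L$.

\item
A \emph{test function} is a real, Lipschitz, $H$-invariant function $v$ supported in $HQ_{3R}(\zeta)$. It satisfies $|v(\xi)-v(\xi_n)|\leq A\Lip(v)$ for all $\xi\in\supp(\widehat{\psi_n})$. This follows from invariance if $|\xi_n|<m$, and both terms vanish if $|\xi_n|\geq m$.

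Let $C$ be the analysis operator of a Bessel family $\{\varphi_n\}$ with $\supp(\widehat{\varphi_n})\subseteq\supp(\widehat{\psi_n})$. Then $[v(D),C]$ is an operator of the same kind, and
\begin{equation}
\label{eq bernstein}
\|[v(D),C]\|\leq A\Lip(v)\|C\|.
\end{equation}
To see this, take $f\in L^2(\R^d)$ and a finitely supported sequence $c$. The function
\[
t\mapsto\<e^{itv(D)}Ce^{-itv(D)}f,c\>=\sum_n\overline{c_n}\int e^{it(v(\xi_n)-v(\xi))}\widehat f(\xi)\overline{\widehat{\varphi_n}(\xi)}\,d\xi
\]
has exponential type at most $A\Lip(v)$ and is bounded on $\R$ by $\|C\|\|f\|\|c\|$. Bernstein's inequality for its derivative at $0$ gives (\ref{eq bernstein}).

\item
Fix $\phi,\tilde\phi\in C_c^\infty((-1,1)^d)$ with values in $[0,1]$ such that $\tilde\phi=1$ on $\supp(\phi)$. Put
\[
u(x)=\phi\Big(\frac{x-y}R\Big),\qquad
w(\xi)=\sum_{h\in H}\phi\Big(\frac{h\xi-\zeta}R\Big),\qquad
\Theta=u(X)w(D),
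\]
and define $\tilde u,\tilde w$ from $\tilde\phi$ in the same way. The squared Hilbert--Schmidt norm of $\Theta$ is at most $N$ on $\ell^2(I)$. On $L^2(\R^d)$ it equals $\theta N_0$, where $\theta=4^{-d}\|\phi\|_{L^2}^4$ can be made arbitrarily close to $1$.

We also need invariant frequency coordinates. Let $g(\xi)=(5/2-|\xi|_\infty)_+$, and convolve the median of $-g(\xi),\xi_j,g(\xi)$ with an even mollifier supported in $B_{1/4}$. The result $v_j^0$ is smooth, $1$-Lipschitz, compactly supported in $(-3,3)^d$, and equal to $\xi_j$ on $Q_1(0)$. Then
\[
v_j(\xi)=R\sum_{h\in H}v_j^0\Big(\frac{h\xi-\zeta}R\Big)
\]
is a smooth $1$-Lipschitz test function, and $v_j(\xi)=(h\xi-\zeta)_j$ on $h^{-1}Q_R(\zeta)$.
\end{enumerate}

\begin{proposition}
\label{prop commute}
We have $\|[\Theta,C]\|_{\HS}=o(N_0^{1/2})$ if $C$ is $X_j$ or $v_j(D)$, or if $C$ is a fixed non-commutative polynomial in the operators $V$, $(V^*V)^{-1}$, $[X_j,V]$, $[v_j(D),V]$ and their adjoints.
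\end{proposition}

\begin{proof}
For Lipschitz $g$, the kernel of $[\Theta,g(X)]$ on $L^2(\R^d)$ is $u(x)\check w(x-x')(g(x')-g(x))$. By Plancherel, its norm is at most $(2\pi)^{-1}\Lip(g)\|u\|_{L^2}\|\nabla w\|_{L^2}$. Together with the same calculation in frequency, this gives
\begin{equation}
\label{eq hs}
\|[\Theta,g(X)]\|_{\HS}+\|[\Theta,g(D)]\|_{\HS}=O\big(\Lip(g)R^{-1}N_0^{1/2}\big),
\end{equation}
which settles the cases $X_j$ and $v_j(D)$.

Call a bounded sequence of operators \emph{local} if its commutators with $u(X)$, $\tilde u(X)$, $w(D)$, $\tilde w(D)$ tend to zero in operator norm. Let $C$ be one of $V$, $[X_j,V]$, $[v_j(D),V]$. By (\ref{eq bernstein}), $C$ is uniformly bounded, and its commutators with $w(D)$ and $\tilde w(D)$ are $O(R^{-1})$. The operators $[X_l,C]$ are also uniformly bounded. In the third case this follows from (\ref{eq ccr}), (\ref{eq bernstein}), and
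\[
[X_l,[v_j(D),V]]=[v_j(D),[X_l,V]]+[[X_l,v_j(D)],V].
\]
Hence $\|C(t)-C\|=O(|t|)$, and Fourier inversion gives
\[
\|[u(X),C]\|\leq\int|\widehat u(t)|\,\|C(t)-C\|\,dt=O(R^{-1}),
\]
and likewise for $\tilde u$. So these three operators are local. Locality passes to sums, products, adjoints, and $(V^*V)^{-1}$.

Finally, let $C$ be local and put $\tilde\Theta=\tilde w(D)\tilde u(X)$. By (\ref{eq hs}), the difference $\Theta\tilde\Theta-\Theta=[\Theta,\tilde u(X)]$ has Hilbert--Schmidt norm $o(N_0^{1/2})$. The same is true of $[\Theta\tilde\Theta,C]=\Theta[\tilde\Theta,C]+[\Theta,C]\tilde\Theta$, because $\Theta$ and $\tilde\Theta$ have Hilbert--Schmidt norm $O(N_0^{1/2})$ and the two commutators tend to zero in operator norm.
\end{proof}

The next proposition is the main estimate. It does not assume that $N=O(N_0)$.

\begin{proposition}
\label{prop count}
Let $1\leq k\leq d$. Suppose there is a sequence of cells with $R\to\infty$ whose groups all satisfy $\Pi_k\neq0$. Then $\Psi$ is not a Riesz basis, and
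\begin{equation}
\label{eq count}
\liminf\frac N{N_0}\geq1+c_{d,k}\Big(\frac{\alpha}{\beta AL}\Big)^k,
\quad\text{where}\quad
c_{d,k}=\frac{k!}{(2k)!\,(2\pi)^k\binom dk}.
\end{equation}
\end{proposition}

\begin{proof}
We first check that $N=O(N_0)$ if $\Psi$ is a Riesz basis. Consider the operator $K=1_{Q_{2R}(y)}(X)1_{HQ_{2R}(\zeta)}(D)$ on $L^2(\R^d)$. If $R>A$ and the center of $\psi_n$ lies in the cell, then $\|K\psi_n\|^2\geq\alpha-d\beta L^2R^{-2}$. On the other hand, $\sum_n\|K\psi_n\|^2\leq\beta\|K\|_{\HS}^2=4^d\beta N_0$. So for both assertions, we may pass to a subsequence along which $N/N_0$ converges to its lower limit, and assume that this limit is finite.

The diagonal entries of $\Pi_k$ are the averages over $H$ of the principal $k\times k$ minors of $h$, and their sum is at least $1$. After passing to a further subsequence and relabeling the coordinates, we have
\[
\mu=\frac1{|H|}\sum_{h\in H}\det(h_{jl})_{j,l\leq k}\geq\binom dk^{-1}.
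\]
For $1\leq j\leq k$, let $Y_{2j-1}=X_j$ and $Y_{2j}=v_j(D)$. Let $V^\dagger=(V^*V)^{-1}V^*$, and let $P=1-VV^\dagger$ be the projection of $\ell^2(I)$ onto the orthogonal complement of the range of $V$. For $1\leq j\leq2k$, put
\[
\Delta_j=[Y_j,V],\qquad E_j=V^\dagger\Delta_j,\qquad Z_j=V^\dagger Y_jV .
\]
Then $Z_j=Y_j+E_j$ on $L^2(\R^d)$. The norm of $\Delta_j$ is at most $\sqrt\beta L$ for odd $j$ and at most $\sqrt\beta A$ for even $j$.

Let $\epsilon_1,\dots,\epsilon_{2k}$ be generators of an exterior algebra. On $L^2(\R^d)$, form $Y=\sum Y_j\epsilon_j$, and similarly $E$ and $Z$. For a bounded operator $C$ on $L^2(\R^d)$, define
\[
\tau(C\epsilon_1\cdots\epsilon_{2k})=N_0^{-1}\Tr(\Theta C\Theta^*).
\]
We evaluate $\tau(Y^{2k})$, bound $\tau(Z^{2k})$, and show that their difference tends to zero.

By (\ref{eq ccr}), we have $Y^2=\frac i{2\pi}\sum_{j,l\leq k}(\partial_lv_j)(D)\epsilon_{2l-1}\epsilon_{2j}$. So the coefficient of $Y^{2k}$ is the Fourier multiplier with symbol $k!(i/2\pi)^k\det(\partial_lv_j)_{j,l\leq k}$. Since $\partial_lv_j=h_{jl}$ on $h^{-1}Q_R(\zeta)$,
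\begin{equation}
\label{eq first}
|\tau(Y^{2k})|=\frac{k!}{(2\pi)^kN_0}\|u\|_{L^2}^2\Big|\int w^2\det(\partial_lv_j)\,d\xi\Big|=\frac{k!}{(2\pi)^k}\,\mu\theta .
\end{equation}

Next, $Z_jZ_l=V^\dagger Y_j(1-P)Y_lV$. The operators $Y_j$ commute on $\ell^2(I)$, and $PY_lV=P\Delta_l$ because $PV=0$. Therefore
\begin{equation}
\label{eq curvature}
Z^2=-\sum_{j,l}(V^*V)^{-1}\Delta_j^*P\Delta_l\,\epsilon_j\epsilon_l .
\end{equation}
It follows that the coefficient of $Z^{2k}$ is a sum of $(2k)!$ terms $\pm C_1PC_2$, where Proposition \ref{prop commute} applies to $C_1$ and $C_2$, and $\|C_1\|\|C_2\|\leq(\beta AL/\alpha)^k$. For each term,
\[
|\Tr(\Theta C_1PC_2\Theta^*)|\leq\|\Theta C_1P\|_{\HS}\|PC_2\Theta^*\|_{\HS}\leq\|C_1\|\|C_2\|\|\Theta P\|_{\HS}^2+o(N_0).
\]
The same proposition gives $\Tr(\Theta VV^\dagger\Theta^*)=\Tr(V\Theta\Theta^*V^\dagger)+o(N_0)=\theta N_0+o(N_0)$. Hence $\|\Theta P\|_{\HS}^2\leq N-\theta N_0+o(N_0)$, and
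\begin{equation}
\label{eq second}
|\tau(Z^{2k})|\leq(2k)!\Big(\frac{\beta AL}\alpha\Big)^k\Big(\frac N{N_0}-\theta\Big)+o(1).
\end{equation}

To compare the two traces, let $W_t=Y+tE$ for $0\leq t\leq1$. The coefficients of
\[
F_t=W_t^2=(1-t)Y^2+tZ^2-t(1-t)E^2
\]
are smooth and uniformly bounded. Since $W_t$ commutes with $F_t$,
\[
\frac d{dt}F_t^k=W_tC_t+C_tW_t,
\quad\text{where}\quad
C_t=\sum_{j=0}^{k-1}F_t^jEF_t^{k-1-j}.
\]
The form $C_t$ has odd degree $2k-1$. So the coefficient of this derivative is a sum of $2k$ commutators $[W,C]$, where $W=Y_j+tE_j$ and $C$ is smooth and uniformly bounded. The products of $W$ with $\Theta$ and $\Theta^*$, in either order, are Hilbert--Schmidt by (\ref{eq hs}) and the compact support of $u$. By cyclicity of the trace and Proposition \ref{prop commute},
\[
\Tr(\Theta[W,C]\Theta^*)=\Tr\big(C\Theta^*[\Theta,W]+C[\Theta^*,W]\Theta\big)=o(N_0),
\]
uniformly in $t$. Integrating gives $\tau(Z^{2k})=\tau(Y^{2k})+o(1)$.

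If $\Psi$ were a Riesz basis, then $P=0$ and $Z^{2k}=0$, contradicting (\ref{eq first}). In general, we combine (\ref{eq first}) and (\ref{eq second}), pass to the limit, and let $\theta\to1$ to obtain (\ref{eq count}).
\end{proof}

\section{Frames of optimal redundancy}
\label{section upper}

We now fix one finite group $H\leq O(d)$ and write $\kappa=\kappa(H)$. The integer translates of functions $\psi_p$, $p\in\Z^d$, form an orthonormal basis if the matrix $(\widehat{\psi_p}(\omega+n))_{n,p\in\Z^d}$ is unitary for all $\omega$. Our plan is to construct such a matrix, smooth in $\omega$ and with columns supported near orbits, for all $\omega$ outside a set of codimension $\kappa$. A sparse family of additional functions will cover a thin neighborhood of that set. We need some language for cutting and reassembling these matrices.

\begin{enumerate}
\item
A \emph{point set} is a countable family $\Gamma$ of points in $\R^d$, with repetitions allowed. An operator $\ell^2(\Gamma)\to\ell^2(\Gamma')$ has \emph{band} $r$ if its $(p',p)$ entry vanishes whenever $\dist(p',Hp)>r$. Bands add under composition. A \emph{$k$-system} $(\Gamma,\pi)$ is a representation $\pi$ of $\Z^k$ by unitaries of finite band on $\ell^2(\Gamma)$. Direct sums are formed on disjoint unions, and $rE$ denotes the sum of $r$ copies of a system $E$.

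\item
Let $\Omega\subseteq\R^k$ be open and $\Z^k$-periodic. We write $(\Gamma,\pi)\cong(\Gamma',\pi')$ \emph{over} $\Omega$ if there are unitaries $U(\omega)\colon\ell^2(\Gamma)\to\ell^2(\Gamma')$, infinitely differentiable in norm and with locally bounded band for $\omega\in\Omega$, such that
\[
U(\omega+m)=\pi'(m)U(\omega)\pi(m)^{-1}\quad\text{for all } m\in\Z^k .
\]
This is an equivalence relation compatible with direct sums. When no set is named, $\Omega=\R^k$. For example, a bijection $\Gamma\to\Gamma'$ of finite band that intertwines $\pi$ and $\pi'$ gives an equivalence with constant $U$.

\item
For a full-rank lattice $\Gamma\subseteq\R^d$ and $v\in\Gamma$, let $(S_vc)(p)=c(p+v)$. A homomorphism $\varphi\colon\Z^k\to\Gamma$ defines the \emph{lattice system} $(\Gamma,\varphi)$ with $\pi(m)=S_{\varphi(m)}$. Finite sums of lattice systems, up to equivalence over $\Omega$, form a commutative monoid. Let $\K(\Omega)$ be its group of formal differences. Thus $[E]=[E']$ in $\K(\Omega)$ means that $E\oplus F\cong E'\oplus F$ over $\Omega$ for some finite sum $F$ of lattice systems.

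For fixed $\Gamma$, let $z^\varphi$ denote the basis elements of the integral group ring of $\mathrm{Hom}(\Z^k,\Gamma)$. We extend $[z^\varphi]=[(\Gamma,\varphi)]$ additively to this ring. For $\lambda\in\Z^k$ and $v\in\Gamma$, let $\lambda\otimes v$ be the map $m\mapsto(\lambda\cdot m)v$, and let $y_j(v)=z^{e_j\otimes v}-1$.

\item
Consider a two-sided ordered list of points on a line with bounded gaps, and a two-sided sublist whose indices have bounded gaps. Let $S$ be the shift of the list. Let $S'$ shift the sublist and fix the other points. Then $S'S^{-1}$ cyclically permutes blocks of consecutive points of bounded length, so it has finite order. Any unitary of finite order is joined to the identity by a smooth path of unitaries that are polynomials of bounded degree in it. Take such a path with $U(0)=1$ and $U(1)=S'S^{-1}$, constant near both ends, and extend it by $U(t+1)=S'U(t)S^{-1}$. This shows that the $1$-systems generated by $S$ and $S'$ are equivalent. We call this operation \emph{thinning}. Its band is locally bounded for the Euclidean distance. It can therefore be applied, with $t=\omega_j$, in one tensor factor of $\ell^2(\Z a_1+\cdots+\Z a_d)=\bigotimes_j\ell^2(\Z a_j)$.
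\end{enumerate}

\begin{proposition}
\label{prop clifford}
Let $\varphi\in\mathrm{Hom}(\Z^k,\Gamma)$, and let $\varphi_j=\lambda_j\otimes v_j$ and $t_j\in\R$ for $1\leq j\leq q$. Suppose that no $\omega\in\Omega$ satisfies $\lambda_j\cdot\omega\in t_j+\Z$ for all $j$. Then, with $J$ running over subsets of $\{1,\dots,q\}$,
\[
\bigoplus_{|J|\text{ even}}\Big(\Gamma,\varphi+\sum_{j\in J}\varphi_j\Big)\cong\bigoplus_{|J|\text{ odd}}\Big(\Gamma,\varphi+\sum_{j\in J}\varphi_j\Big)\quad\text{over }\Omega.
\]
In particular, every multiple of $\prod_j(z^{\varphi_j}-1)$ in the group ring has class zero in $\K(\Omega)$.
\end{proposition}

\begin{proof}
Let $\eta\in C^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere, and put
\[
b_j(\omega)=\sum_{n\in\Z}\eta(\lambda_j\cdot\omega-t_j-n)S_{nv_j}.
\]
At most one term is non-zero. So these operators and their adjoints commute, and $b_jb_j^*$ is a scalar which is positive unless $\lambda_j\cdot\omega\in t_j+\Z$. Also $b_j(\omega+m)=S_{\varphi_j(m)}b_j(\omega)$.

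Identify the sum of all $2^q$ systems with a representation $\pi$ on $\ell^2(\Gamma)\otimes\Lambda\C^q$, and let $\epsilon_j$ be exterior multiplication by $e_j$. The self-adjoint operator
\[
Z(\omega)=\sum_{j=1}^q\big(b_j(\omega)\otimes\epsilon_j+b_j(\omega)^*\otimes\epsilon_j^*\big)
\]
exchanges the even and odd parts and satisfies $Z(\omega+m)=\pi(m)Z(\omega)\pi(m)^{-1}$. By the anticommutation relations, $Z^2=\sum_jb_jb_j^*$. This is a smooth periodic scalar function which is positive on $\Omega$. Dividing $Z$ by its square root gives the equivalence.
\end{proof}

Let $M$ be an invertible $d\times d$ matrix with columns $a_1,\dots,a_d$. For $J\subseteq\{1,\dots,k\}$, let $E_J(M)$ be the lattice $k$-system on $M\Z^d$ with $\varphi(m)=\sum_{j\in J}m_ja_j$. We define
\[
c(M)=[y_1(a_1)\cdots y_k(a_k)]=\sum_J(-1)^{k-|J|}[E_J(M)]\in\K(\R^k).
\]

\begin{proposition}
\label{prop vanish}
Let $1\leq k<d$. There is an $H$-invariant additive map $\Phi\colon\Lambda^k\R^d\to\K(\R^k)$ such that for all $M$,
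\[
c(M)=\Phi(w(M)),\quad\text{where}\quad w(M)=\frac{a_1\wedge\cdots\wedge a_k}{|\det M|}.
\]
If in addition $k<\kappa$, then $c(M)=0$ for all $M$.
\end{proposition}

\begin{proof}
We begin with a fixed lattice. By Proposition \ref{prop clifford} with $t_1=0$ and $t_2=1/2$, the ideal generated by the products $(z^{\lambda\otimes v}-1)(z^{\lambda\otimes v'}-1)$ has class zero. Modulo this ideal, $\lambda=e_j$ gives $y_j(v)y_j(v')=0$, and hence $y_j(v+v')=y_j(v)+y_j(v')$. Then $\lambda=e_j+e_l$ gives $y_j(v)y_l(v')+y_j(v')y_l(v)=0$. Thus
\begin{equation}
\label{eq multi}
[y_1(v_1)\cdots y_k(v_k)]\text{ is antisymmetric and additive in each } v_j\in\Gamma.
\end{equation}

Next we vary the lattice. The following column operations preserve $c(M)$.
\begin{enumerate}[(i)]
\item
Replace $a_j$ by $ta_j$, where $j\leq k$ and $t>0$. Call the new matrix $M'$. Merge $\Z a_j$ and $\Z ta_j$ into one list, and thin it to each of these two sublists. For $j\notin J$, this gives
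\[
E_{J\cup\{j\}}(M)\oplus E_J(M')\cong E_J(M)\oplus E_{J\cup\{j\}}(M').
\]
The alternating sum over $J$ yields $c(M)=c(M')$.
\item
Replace $a_j$ by $a_j+ta_l$, where $j,l\leq k$ are distinct. For $t=\pm2$ the lattice is unchanged and (\ref{eq multi}) applies. Conjugating by (i) gives every real $t$.
\item
Replace $a_j$ by $a_j+ta_l$, where $j>k$ and $l\neq j$. The bijection $M'n\mapsto M(n+\lfloor tn_j\rfloor e_l)$ moves points by at most $|a_l|$ and commutes with the shifts by $a_1,\dots,a_k$.
\item
Replace $a_d$ by $-a_d$. This changes none of the systems.
\end{enumerate}
If $w(M)=w(M')$, then $M^{-1}M'$ is block upper triangular, its $k\times k$ block has positive determinant, and its other diagonal block has determinant $\pm1$. Such matrices are generated by (i)--(iv). Since $k<d$, every non-zero decomposable $k$-vector has the form $w(M)$. Hence the rules $\Phi(w(M))=c(M)$ and $\Phi(0)=0$ define $\Phi$ on decomposable $k$-vectors.

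By (\ref{eq multi}), $\Phi(-w)=-\Phi(w)$. For $t,t'>0$, the merged list of $t^{-1}\Z$ and $(t')^{-1}\Z$ is matched to $(t+t')^{-1}\Z$ with bounded displacement by any order-preserving bijection, because their counting functions differ by a bounded amount. We apply this along $a_d$. Replacing $a_d$ by $a_d/t$ multiplies $w(M)$ by $t$, so $\Phi(tw)+\Phi(t'w)=\Phi((t+t')w)$. Thus $\Phi$ is additive on each line of decomposable $k$-vectors through the origin.

We claim that $\Phi(v_1\wedge\cdots\wedge v_k)$ is additive in $v_1$, and hence in each variable. If $v_1,v_1',v_2,\dots,v_k$ are linearly dependent, the three $k$-vectors involved lie on one line through the origin. Otherwise, complete these vectors to a basis and multiply the basis by $s>0$, chosen so that its lattice has covolume $s^k$. This is possible because $k<d$. Each of $sv_1$, $sv_1'$, $s(v_1+v_1')$, followed by $sv_2,\dots,sv_k$, begins a basis of this same lattice. The claim now follows from (\ref{eq multi}).

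The expression $\Phi(v_1\wedge\cdots\wedge v_k)$ is unchanged when a real scalar is moved from one variable to another, and it vanishes when two variables agree. By the universal property of the tensor product over $\R$, it follows that $\Phi$ extends to an additive map on $\Lambda^k\R^d$.

For $h\in H$, the bijection $p\mapsto hp$ has band zero, so $c(hM)=c(M)$. Thus $\Phi$ is $H$-invariant, and $\Phi(w)=\sum_{h\in H}\Phi(hw/|H|)=\Phi(\Pi_kw)$. This vanishes if $k<\kappa$.
\end{proof}

\begin{proposition}
\label{prop unitary}
Let $\Omega$ be the set of $\omega\in\R^d$ with fewer than $\kappa$ coordinates in $\frac12+\Z$. If $\kappa=\infty$, assume that $H$ contains the reflection of the first coordinate. Then there are unitaries $U(\omega)$ on $\ell^2(\Z^d)$, infinitely differentiable in norm and with locally bounded band on $\Omega$, such that $U(\omega+m)=S_mU(\omega)$ for all $m\in\Z^d$.
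\end{proposition}

\begin{proof}
Take $k=d$, and write $E_J$ for the systems associated with the identity matrix. We must show that $E_{\{1,\dots,d\}}\cong E_\emptyset$ over $\Omega$. We first prove this in $\K(\Omega)$ and then remove the extra summand.

Let $x_J=[\prod_{j\in J}y_j(e_j)]\in\K(\Omega)$. If $1\leq|J|<\min(\kappa,d)$, then $x_J$ is the pullback of a class $c(M)$ under the coordinate projection $\R^d\to\R^J$, so $x_J=0$ by Proposition \ref{prop vanish}. If $|J|\geq\kappa$, then $x_J=0$ by Proposition \ref{prop clifford} with all $t_j=1/2$. There remains the case $\kappa=\infty$ and $|J|=d$. Here $S_{e_1}$ is a product of the involutions induced by $p_1\mapsto-p_1$ and $p_1\mapsto1-p_1$. They have band $1$ and commute with $S_{e_2},\dots,S_{e_d}$. Joining each of them to the identity, as in the thinning operation, gives $E_{J'\cup\{1\}}\cong E_{J'}$ for all $J'$, so again $x_J=0$. Therefore, for every $J$,
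\[
[E_J]=\sum_{J'\subseteq J}x_{J'}=[E_\emptyset].
\]

Every lattice system is, up to equivalence, a direct summand of a multiple of $E_\emptyset$. Indeed, Proposition \ref{prop clifford} with $\varphi_1=e_j\otimes v$ and $\varphi_2=e_j\otimes(-v)$ gives
\[
2(\Gamma,\varphi)\cong(\Gamma,\varphi+e_j\otimes v)\oplus(\Gamma,\varphi-e_j\otimes v).
\]
Using this once for each $j$ shows that any $(\Gamma,\varphi)$ is a summand of $2^d(\Gamma,0)$. Moreover, $\Gamma$ injects with bounded displacement into finitely many copies of $\Z^d$. We conclude that there is an integer $r$ such that
\begin{equation}
\label{eq stable}
E_J\oplus rE_\emptyset\cong(r+1)E_\emptyset\quad\text{over }\Omega,\text{ for all } J.
\end{equation}

Choose an integer $t\geq2$ with $(t-1)^d\geq r$, and let $E_J^t$ be the dilate of $E_J$ to the lattice $t\Z^d$. Dilation multiplies bands by $t$, so (\ref{eq stable}) also holds for the systems $E_J^t$. Thin $\Z$ to $t\Z$ in each coordinate, and move each of the other $t-1$ residue classes onto a copy of $t\Z$. This gives
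\[
E_{\{1,\dots,d\}}\cong\bigoplus_J(t-1)^{d-|J|}E_J^t .
\]
The right side contains at least $r$ copies of $E_\emptyset^t$. Using them in (\ref{eq stable}), we replace the other summands by $E_\emptyset^t$ one at a time. Hence $E_{\{1,\dots,d\}}\cong t^dE^t_\emptyset\cong E_\emptyset$ over $\Omega$.
\end{proof}

Propositions \ref{prop count} and \ref{prop unitary} contain the substance of the main theorem. It remains to tile phase space by cells and to turn the matrices $U(\omega)$ into frames.

\begin{theorem}
\label{thm main}
Let $H$ be a finite subgroup of $O(d)$ and let $\kappa=\kappa(H)$.
\begin{enumerate}[(a)]
\item
\underline{Lower bound}: If $\kappa<\infty$, then no $H$-covering frame is a Riesz basis, and every $H$-covering frame with bounds $\alpha,\beta$ and widths $(A,L)$ satisfies
\[
\rho(\Psi)\geq1+c_{d,\kappa}\Big(\frac{\alpha}{\beta AL}\Big)^\kappa .
\]
\item
\underline{Upper bound}: If $\kappa<\infty$, there is $C>0$ depending only on $H$ such that whenever $AL\geq C$, some Parseval $H$-covering frame with widths $(A,L)$ satisfies
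\[
\rho(\Psi)\leq1+\frac C{(AL)^\kappa}.
\]
It consists of lattice translates of functions with Fourier transforms in $C_c^\infty(\R^d)$.
\item
\underline{Orthonormal bases}: If $\kappa=\infty$ and $H$ contains a reflection, then some $H$-covering frame is an orthonormal basis.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\xi_0$ with trivial stabilizer, and let
\[
F=\{\xi\colon\xi\cdot\xi_0>\xi\cdot h\xi_0\text{ for all } h\in H,\ h\neq1\}.
\]
The cones $hF$ are disjoint and cover $\R^d$ up to a null set. Given $T$, let $R=\sqrt T$, and consider all $y,\zeta\in2R\Z^d$ with $Q_R(y)\subseteq B_T$ and $Q_{3R}(\zeta)\subseteq F\cap B_T$. The corresponding cells are disjoint subsets of $B_T\times B_T$ with total volume $(1-o(1))|B_T|^2$. For each $T$ choose the cell with the fewest centers, and apply Proposition \ref{prop count}.

(b) Let $0<\delta<1/8$. All constants below are independent of $\delta$. Choose smooth $1$-periodic functions $s_0,s_1\geq0$ with $s_0^2+s_1^2=1$, such that $s_0=0$ within distance $2\delta$ of $\frac12+\Z$ and $s_1=0$ at distance $3\delta$ or more from it. Choose a smooth non-decreasing $g$ with $g(t+1)=g(t)+1$ and $g=0$ on $[-\frac12+\delta,\frac12-\delta]$. We can arrange that the derivatives of order $j\geq1$ of all three functions are $O(\delta^{-j})$. For $J\subseteq\{1,\dots,d\}$, put
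\[
s_J(\xi)=\prod_{j\in J}s_1(\xi_j)\prod_{j\notin J}s_0(\xi_j),\qquad q=\sum_{|J|<\kappa}s_J^2,
\]
and
\[
\chi=\frac q{\sqrt{q^2+1-q}},\qquad\chi_J=\frac{s_J}{\sqrt{q^2+1-q}}.
\]
These periodic functions have derivatives of order $\gamma$ of size $O(\delta^{-|\gamma|})$, and
\begin{equation}
\label{eq partition}
\chi^2+\sum_{|J|\geq\kappa}\chi_J^2=1.
\end{equation}

The map $\mathbf g(\omega)=(g(\omega_1),\dots,g(\omega_d))$ sends a neighborhood of $\supp(\chi)$ into the set of points with fewer than $\kappa$ non-integer coordinates. Modulo $\Z^d$, this is a compact subset of $\Omega$ that does not depend on $\delta$. With $U$ from Proposition \ref{prop unitary}, let $W(\omega)=\chi(\omega)U(\mathbf g(\omega))$, extended by zero. Then $W$ is smooth on $\R^d$, and
\[
W(\omega+m)=S_mW(\omega),\qquad WW^*=\chi^2,\qquad\|\partial^\gamma W\|=O(\delta^{-|\gamma|}).
\]
On $[-\frac12,\frac12]^d$ its band is at most a constant $r_0$. For $p\in\Z^d$, define $\widehat{\psi_p}(\xi)=W(\xi)_{0,p}$. Then $\widehat{\psi_p}(\omega+n)=W(\omega)_{n,p}$, so $\widehat{\psi_p}$ is smooth and supported within distance $r_0+\sqrt d$ of $Hp$.

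Our first family consists of the functions $\psi_p(\cdot-l)$, with centers $(l,p)\in\Z^d\times\Z^d$. Writing $\mathbf f(\omega)=(\widehat f(\omega+n))_{n\in\Z^d}$, Parseval's identity for Fourier series gives
\begin{equation}
\label{eq fiber}
\sum_{l,p}|\<f,\psi_p(\cdot-l)\>|^2=\int_{[0,1]^d}\|W(\omega)^*\mathbf f(\omega)\|^2\,d\omega=\int_{\R^d}\chi^2|\widehat f|^2 .
\end{equation}
The same calculation with $\partial^\gamma W$ shows that $\{(x-l)^\gamma\psi_p(x-l)\}$ has Bessel bound $O(\delta^{-2|\gamma|})$.

For $|J|\geq\kappa$, the function $\chi_J$ is a sum of smooth bumps supported in the integer translates of the rectangle
\[
\prod_{j\in J}\big[\tfrac12-3\delta,\tfrac12+3\delta\big]\times\prod_{j\notin J}\big[-\tfrac12,\tfrac12\big].
\]
Sample each bump as in (\ref{eq painless}). This gives a family whose centers form a lattice of density $(6\delta)^{|J|}$ in $\R^{2d}$, whose squared coefficients sum to $\int\chi_J^2|\widehat f|^2$, and whose moments of order $\gamma$ again have Bessel bound $O(\delta^{-2|\gamma|})$.

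By (\ref{eq partition}), the union of these families is a Parseval $H$-covering frame. Its widths are $(A_0,L_0/\delta)$ for constants $A_0,L_0$, and
\[
\rho=1+\sum_{|J|\geq\kappa}(6\delta)^{|J|}\leq1+2^d(6\delta)^\kappa .
\]
A unitary dilation changes the widths to $(A,A_0L_0/(A\delta))$ and preserves the densities of the lattices of centers. Taking $\delta=A_0L_0/(AL)$ proves (b).

(c) After an orthogonal change of variables, Proposition \ref{prop unitary} applies with $\Omega=\R^d$. Use the first family above with $W=U$. Its analysis operator is the composition of the unitary maps $f\mapsto\mathbf f$, $\mathbf f\mapsto U^*\mathbf f$, and the passage to Fourier coefficients. So the family is an orthonormal basis.
\end{proof}

\begin{remark}
Parts (a) and (b) cover every finite rotation group in every dimension. They determine the exponent, but not the best constant. Part (c) includes the full symmetry groups of the regular pentagon and the icosahedron. We do not treat groups that have $\kappa=\infty$ and contain no reflection.
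\end{remark}

\section{Nested groups, invariant frames, and moments}
\label{section nested}

\subsection{Nested groups}

The planar frames of \cite{CL2} use a group of order comparable to $m$ on the $m$-th frequency shell. Because the constant in Proposition \ref{prop count} does not depend on the group, we can show that this growth rate is critical.

\begin{theorem}
Let $\bH=(H_m)$ be a nested sequence of finite subgroups of $SO(2)$.
\begin{enumerate}[(a)]
\item
\underline{Bases}: If $\inf_m|H_m|/m>0$, then some $\bH$-covering frame is an orthonormal basis. Otherwise, no $\bH$-covering frame is a Riesz basis.
\item
\underline{Redundancy}: If $|H_m|=o(m)$, then every Parseval $\bH$-covering frame with widths $(A,L)$ satisfies
\[
\rho(\Psi)\geq1+\frac1{48\pi^2(AL)^2}.
\]
If some $H_m$ is non-trivial, then redundancy $1+O((AL)^{-2})$ is attained by a Parseval $\bH$-covering frame whenever $A$ and $AL$ are sufficiently large.
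\end{enumerate}
\end{theorem}

\begin{proof}
If $|H_m|\geq cm$ for all $m$ and $|\xi|<m$, then every point of the circle of radius $|\xi|$ lies within distance $\pi/c$ of $H_m\xi$. Apply Theorem \ref{thm main}(c) to the group generated by the two coordinate reflections. The resulting basis is an $\bH$-covering frame once its width $A$ is increased by $\pi/c$.

For the lower bounds, let $m=\lceil2T\rceil$ and let $T\to\infty$ along any sequence with $|H_m|/m\to0$. Put $R=(T/|H_m|)^{1/2}$, so that $R\to\infty$. We form cells with group $H_m$ as in the proof of Theorem \ref{thm main}(a), taking for $F$ an open sector of angle $2\pi/|H_m|$. The part of $F\cap B_T$ that is missed has area $O(RT)=o(T^2/|H_m|)$, so the cells again have total volume $(1-o(1))|B_T|^2$. Proposition \ref{prop count} applies with $k=2$ and $c_{2,2}=1/(48\pi^2)$. It gives the second assertion of (a) and the inequality in (b).

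Finally, suppose that $H_{m_0}$ is non-trivial and $A\geq4m_0$. An $H_{m_0}$-covering frame with widths $(A/2,L)$ is an $\bH$-covering frame with widths $(A,L)$, since the orbits inside $B_{m_0}$ have diameter at most $2m_0$. So Theorem \ref{thm main}(b) applies.
\end{proof}

\subsection{Invariant frames}

To produce invariant features as in \cite{CL2}, a group $G$ should permute the frame elements. This can be arranged without changing the redundancy, at the price of an arbitrarily small loss of tightness.

\begin{proposition}
\label{prop invariant}
Let $\Psi$ be the frame constructed in Theorem \ref{thm main}(b), and let $G\leq O(d)$ be a finite group that normalizes $H$. For each $0<\varepsilon<1$, there is an $H$-covering frame with bounds $1\pm\varepsilon$, widths $(A,2L)$, and redundancy $\rho(\Psi)$, which is permuted by $G$.
\end{proposition}

\begin{proof}
Let $F$ be a fundamental cone for $G$, as in the proof of Theorem \ref{thm main}(a), and let $\sigma_0$ be the convolution of $1_F$ with a radial mollifier at scale $R$. The function $\sigma=\sigma_0/(\sum_{r\in G}\sigma_0(r\,\cdot)^2)^{1/2}$ is supported within distance $R$ of $F$. It satisfies $\sum_r\sigma(rx)^2=1$ and $\Lip(\sigma)=O(R^{-1})$. Consider the functions
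\[
\sigma(x_n)\psi_n(r^{-1}x),\qquad r\in G,\quad\sigma(x_n)\neq0,
\]
with centers $(rx_n,r\xi_n)$. They are permuted by $G$, and they have frequency width $A$ because $rH=Hr$. Their redundancy is $\rho(\Psi)$, since the centers of $\Psi$ form finitely many lattices.

If $C$ is smooth and $Q,Q'$ are unit cubes, then $\|1_Q(X)C1_{Q'}(X)\|=O((1+\dist(Q,Q'))^{-d-2})$. To see this, replace $C$ by $\int\widehat\eta(t)C(t)\,dt$, where $\eta$ is a translate of a fixed bump and equals $1$ on $Q-Q'$, and integrate by parts. Schur's test now gives $\|[\sigma(X),C]\|=O(R^{-1})$. With $f_r(x)=f(rx)$, the squared coefficients of $f$ therefore sum to
\[
\sum_{r\in G}\|\sigma(X)Vf_r\|^2=\sum_{r\in G}\|V(\sigma f_r)\|^2+O(R^{-1})\|f\|_{L^2}^2=(1+O(R^{-1}))\|f\|_{L^2}^2 .
\]
The same calculation with $[re\cdot X,V]$ in place of $V$ gives the Bessel bound $L^2+O(R^{-1})$ for the first moments in a unit direction $e$. The higher moments have finite Bessel bounds because $0\leq\sigma\leq1$. It remains to take $R$ large.
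\end{proof}

For $d\geq2$, we may take $H=\{\pm1\}$ and any finite $G$. This gives nearly tight $G$-invariant frames of redundancy $1+O((AL)^{-2})$ in which each element occupies two opposite frequency bumps, and so retains a single orientation. With one bump, the exponent cannot exceed $1$.

\subsection{Moment conditions}

The qualitative part of the lower bound does not require compact spectra or Bessel bounds for moments.

\begin{proposition}
\label{prop moments}
Let $\kappa(H)<\infty$ and $s>d$. Suppose that a frame $\Psi$ satisfies
\[
\sup_n\Big(\int|x-x_n|^{2s}|\psi_n(x)|^2\,dx+\int\dist(\xi,H\xi_n)^{2s}|\widehat{\psi_n}(\xi)|^2\,d\xi\Big)<\infty .
\]
Then $\Psi$ is not a Riesz basis. If the number of centers in a unit ball is uniformly bounded, then $\rho(\Psi)>1$.
\end{proposition}

\begin{proof}
We adapt the truncation argument of \cite[Section 5]{GM}. Let $\{g_\lambda\}$ be a Parseval Gabor frame on a product lattice, with $\widehat g\in C_c^\infty(\R^d)$. For $\lambda=(y,\zeta)$, let $d_{\lambda n}=1+|y-x_n|+\dist(\zeta,H\xi_n)$. Gabor analysis with a Schwartz window maps $L^2$ with a polynomially moderate weight, in either space or frequency, boundedly into the corresponding weighted $\ell^2$ space \cite[Chapters 11 and 12]{Gro}. Our weights are uniformly moderate, so
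\[
\sup_n\sum_\lambda d_{\lambda n}^{2s}|\<\psi_n,g_\lambda\>|^2<\infty.
\]
For a Riesz basis and a large fixed $r$, it follows that $\sum_{d_{\lambda n}\leq r}|\<\psi_n,g_\lambda\>|^2\geq\alpha/2$ for all $n$. Since $\sum_n|\<\psi_n,g_\lambda\>|^2\leq\beta$, the number of centers in a unit ball is then uniformly bounded. So we may assume this bound in both cases.

Let $\psi_n'=\sum_{d_{\lambda n}\leq r}\<\psi_n,g_\lambda\>g_\lambda$. By Cauchy--Schwarz,
\[
\Big\|\sum_nc_n(\psi_n-\psi_n')\Big\|_{L^2}^2\leq C\|c\|^2\sup_\lambda\sum_{n\colon d_{\lambda n}>r}d_{\lambda n}^{-2s}\leq C'r^{2d-2s}\|c\|^2 .
\]
For large $r$, the family $\{\psi_n'\}$ is therefore a frame, and it is a Riesz basis if $\Psi$ is. Each $\psi_n'$ involves boundedly many $g_\lambda$, and each $g_\lambda$ occurs boundedly often. Hence $\{\psi_n'\}$ is an $H$-covering frame with the same centers, and Theorem \ref{thm main}(a) applies.
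\end{proof}

\section{Relationship with Balian--Low theorems and directional bases}
\label{section relation}

The conflict between localization and low redundancy has been studied from several directions. We describe the closest results known to us, and then the origins of our tools.

\begin{enumerate}
\item
Gr\"ochenig and Malinnikova \cite{GM} proved that no Riesz basis satisfies the hypothesis of Proposition \ref{prop moments} for the trivial group, and that localized frames have density at least one. For Gabor systems with well-localized windows, the density inequality is strict \cite{AFK}. Borichev, Gr\"ochenig, and Lyubarskii \cite{BGL} found the rate at which the lower frame bound of the Gaussian on a square lattice degenerates near the critical density. All of these results concern elements with one frequency bump.

\item
Tensor products of the Wilson bases of Daubechies, Jaffard, and Journ\'e \cite{DJJ} have $2^d$ frequency bumps, and correspond to the coordinate reflections in Theorem \ref{thm main}(c). Bownik, Jakobsen, Lemvig, and Okoudjou \cite{BJLO} obtain orthonormal bases with $2^k$ bumps from symmetric tight Gabor frames of redundancy $2^k$. Whether a lattice admits a Gabor frame with a Schwartz window is a separate question, studied in \cite{CKP}. Proposition \ref{prop moments} shows that, with or without a lattice, a group of order less than $2^d$ admits no Riesz basis with bounded moments of order $2s>2d$.

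\item
Among multiscale systems, the wave atoms of Demanet and Ying \cite{DY} have a directional version of redundancy two and an orthonormal version with four bumps. Zhu and Daubechies \cite{ZD} analyze an obstruction to multidirectional wavelet bases in subband filtering and construct frames of low redundancy. Our theorems concern uniform coverings and do not apply to these systems.
\end{enumerate}

For $k=1$, the proof of Proposition \ref{prop count} is a quantitative form of the commutator argument of Battle \cite{Bat} and Steger, as developed in \cite{GM}. Traces of higher antisymmetrized products go back to Helton and Howe \cite{HH}. The quantity $\tau(Z^{2k})$ is a finite-volume analogue of a non-commutative Chern number \cite{PLB}, and the interpolation between $Y$ and $Z$ is the Chern--Simons transgression.

In Section \ref{section upper}, the identity (\ref{eq fiber}) is the usual fiberization of a shift-invariant system \cite{RS}. Our systems are close to the Hilbert bundles with ends of Kato, Kishimoto, and Tsutaya \cite{KKT}, who found a non-trivial characteristic class for the bundle arising from the one-dimensional Fourier transform. The operator in Proposition \ref{prop clifford} is the product construction of Atiyah, Bott, and Shapiro \cite{ABS}. Thinning belongs to the index theory of banded unitaries on a line \cite{GNVW}, and bounded matchings between lattices appear in \cite{DO}.

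To our knowledge, neither the sharp redundancy exponent nor the critical growth rate for nested groups has appeared before. The two halves of the proof explain the exponent in complementary ways. In (\ref{eq curvature}), each of $\kappa$ factors of $Z^2$ contributes at most $AL$ for a Parseval frame. In Proposition \ref{prop unitary}, aliasing can be cancelled within orbits outside a set of codimension $\kappa$, and a neighborhood of that set of relative width $(AL)^{-1}$ has density comparable to $(AL)^{-\kappa}$.

\end{document}
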